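\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\HH}{\mathbf{H}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\trend}{\mathsf{trend}}
\newcommand{\weak}{\mathsf{weak}}
\newcommand{\step}[2]{\par\medskip\noindent\underline{\textbf{Step #1}: #2.}\ }

\begin{document}
\title{\bf Sharp limits of trend correlation inference\\ in many time series}
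\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When many time series carry weak trends, can we tell that the trends exist, that they move together, and how strongly? We answer these questions in the minimax sense, up to constant factors, for one trajectory of $S$ series with unknown and possibly non-Gaussian dependence. Let $\theta$ be the trend covariance matrix of To and Chan (2026), $n$ the sample size, $\ell$ the time scale of the trends, and $q$ the decay exponent of the noise autocovariances. Trends are detectable exactly when $(\tr\theta^k)^{1/k}$ dominates $\{S/(n\ell)\}^{1/2}+S^{1/k}\ell^{-1-q}$ for some \emph{integer} $k$. A single test, built from cycles of lag-product estimators, attains this limit for every spectrum of $\theta$ at once. We find the corresponding limits for detecting common trends and for estimating the mean squared trend correlation. At the level of rates, the results settle the conjecture of To and Chan that trend correlation improves tests of trend stationarity. There is no gain for slow trends, whereas the gain reaches $S^{1/2}$ at the time scale of their recommended bandwidth.
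\end{abstract}
\noindent{\it Keywords:} Common trends; lag-product; mean stationarity; minimax testing; moment matching.

\section{Introduction}
\subsection{Background, motivation, and goals}
What does one learn about a trend from the other series observed with it? Suppose that $X_i=\mu_i+Z_i\in\mathbb R^S$ for $i=1,\ldots,n$, where the $\mu_i$ are deterministic and $\{Z_i\}$ is stationary noise. To and Chan (2026) describe the co-movement of the trends by the trend covariance and trend correlation matrices. In finite-sample form, these are
\[
\theta=\frac1n\sum_{i=1}^n(\mu_i-\bar\mu_n)^{\otimes2}
\qquad\text{and}\qquad
\rho=(\theta^\circ)^{-1/2}\theta(\theta^\circ)^{-1/2},
\]
where $\theta^\circ$ is the diagonal part of $\theta$ and $0^{-1/2}=0$. For fixed $S$, they prove central limit theorems for difference-based estimators of both matrices. They also conjecture that trend correlation improves on stationarity tests that use trend variances alone. In their simulations, power grows with the number of correlated components.

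Fixed-$S$ theory cannot measure this growth, nor say whether another method would do better. We let $S$ grow and treat three problems:
\begin{itemize}
\item[(a)] detecting that trends are present (Theorem \ref{thm:trend});
\item[(b)] detecting that they move together (Theorem \ref{thm:weak});
\item[(c)] estimating how strongly they move together (Theorem \ref{thm:est}).
\end{itemize}
In each case the upper and lower bounds match without logarithmic factors. For (a) and (b) they match along every profile of eigenvalues, and the optimal test does not need to know the profile. Trend variances and pairwise trend covariances turn out to be the first two members of a sequence of cycle sums
\[
\tr\theta^k=\sum_{j_1,\ldots,j_k}\theta_{j_1,j_2}\theta_{j_2,j_3}\cdots\theta_{j_k,j_1},\qquad k=1,2,\ldots,
\]
and each member determines the limit in some regime. The conjecture is treated in \S\ref{sec:conj}.

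\subsection{Notation}
Write $a_n\ll b_n$ if $a_n/b_n\to0$, $a_n\lesssim b_n$ if $a_n/b_n$ is bounded, and $a_n\asymp b_n$ if $a_n\lesssim b_n\lesssim a_n$. For a vector $x$, $|x|$ is the Euclidean norm, $\|x\|_k$ is the $\ell^k$ norm, and $x^{\otimes2}=xx^\T$. For a matrix, $\|A\|_k$ is the $\ell^k$ norm of the singular values. Thus $\|A\|_2$ is the Frobenius norm and $\|A\|_\infty$ is the operator norm. The $j$th largest eigenvalue is $\lambda_j(A)$, the diagonal part is $A^\circ$, and $\preceq$ is the positive semidefinite order. For a signed measure, $|\omega|$ is the total variation norm, and $\mathfrak d_x$ is the unit mass at $x$. Constants $c,C>0$ may change between lines and depend only on $q$ and $\kappa$ in Assumption \ref{as:noise}.

\subsection{Trend structure}
The integers $S,\ell,L$ and the number $\epsilon$ depend on $n$. Throughout,
\begin{equation}\label{eq:standing}
\ell\to\infty,\qquad \ell\log n\le L\ll\epsilon n,\qquad \epsilon\ll(\log n)^{-5},\qquad \log S\ll n/\ell .
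\end{equation}
For instance, if $\ell\asymp n^a$ with $0<a<1$, one may take $\epsilon=(\log n)^{-6}$ and $L\asymp n(\log n)^{-7}$. The dimension $S$ may be fixed or much larger than $n$.

\begin{assumption}\label{as:trend}
(i) $n^{-1}\sum_{i=1}^{n-u}(\mu_{i+u}-\mu_i)^{\otimes2}\preceq(u/\ell)\theta$ for $u=1,\ldots,\ell$.
(ii) $n^{-1}\sum_{i\in I}(\mu_i-\bar\mu_n)^{\otimes2}\preceq\epsilon\theta$ for every set $I$ of $L$ consecutive indices.
\end{assumption}

Part (i) says that every linear combination of the trends varies on a time scale of at least $\ell$. Part (ii) says that none is concentrated in one short episode. For large $n$, both hold for $\mu_i=\mu_0+Af(i/n)$ with any loading matrix $A$, if $f$ is a fixed piecewise Lipschitz function with non-singular trend covariance. They also hold for a sinusoid of period $7\ell$, and for a square wave that jumps every $5\ell$ observations.

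\subsection{Noise structure}
Let $\gamma_u=\E(Z_uZ_0^\T)$. Let $\beta(L)$ be the $\beta$-mixing coefficient between $(Z_i)_{i\le0}$ and $(Z_i)_{i\ge L}$. Fix $q>0$ and $\kappa\ge2$.

\begin{assumption}\label{as:noise}
The noise is strictly stationary with mean zero, and
(i) $\sum_{u\in\mathbb Z}(1+|u|)^q\|\gamma_u\|_\infty\le1$;
(ii) $\Var(\sum_{i\ne i'}Z_i^\T A_{i,i'}Z_{i'})\le\kappa\sum_{i\ne i'}\|A_{i,i'}\|_2^2$ for all matrices $A_{i,i'}$, $1\le i,i'\le n$;
(iii) $\beta(L)\le\epsilon L/n$.
\end{assumption}

Part (i) is a matrix version of the condition $u_q<\infty$ of To and Chan (2026). It also fixes the unit of measurement and bounds the cross-sectional dependence. Given (i), part (ii) holds with $\kappa=2$ for Gaussian noise. It holds with a larger $\kappa$ for linear processes with independent standardized innovation coordinates of bounded fourth moment, and for non-linear processes that satisfy a dimension-free Poincar\'e inequality. Part (iii) concerns only the long lag $L$.

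Let $\mathcal P$ be the set of models that satisfy Assumptions \ref{as:trend} and \ref{as:noise}. All hypotheses below are subsets of $\mathcal P$.

\section{Trend covariance and detectability}
\subsection{Definitions}
Fix $c_0>1$. The two null hypotheses are
\[
H_0^\trend:\theta=0\qquad\text{and}\qquad H_0^\weak:\|\rho\|_\infty\le c_0 .
\]
The second says that the trends are at most weakly correlated. It contains the all-pair null hypothesis of To and Chan (2026), under which $\rho$ is diagonal. A bounded largest eigenvalue is a usual meaning of ``no common factor'' in a large panel (Chamberlain and Rothschild, 1983).

For a non-zero vector $\lambda$ with $\lambda_1\ge\cdots\ge\lambda_S\ge0$, define the alternatives
\[
\mathcal A(\lambda)=\{\lambda_j(\theta)\ge\lambda_j\text{ for all }j\},\qquad
\mathcal A(\lambda,t)=\mathcal A(\lambda)\cap\{\textstyle\max_j\theta_{j,j}\le t\}.
\]
We call $\mathcal A$ \emph{indistinguishable} from $H_0$ if
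\[
\inf_\phi\Big\{\sup_{H_0}\E\phi+\sup_{\mathcal A}\E(1-\phi)\Big\}\to1,
\]
where the infimum is over all randomized tests. Put
\[
\sigma=\Big(\frac{S}{n\ell}\Big)^{1/2},\qquad b=\ell^{-1-q},\qquad e_k=\sigma+S^{1/k}b .
\]
The \emph{detectability index} is
\begin{equation}\label{eq:Delta}
\Delta(\lambda,t)=\sup_{k\in\{1,2,\ldots\}}\frac{\|\lambda\|_k}{e_k+S^{1/k}t},\qquad \Delta(\lambda)=\Delta(\lambda,0).
\end{equation}
We write $\Delta(\theta)$ for the index of the eigenvalues of $\theta$.

The overall strength of co-movement is measured by the \emph{mean squared trend correlation}
\[
\varrho=\sum_{j,j'}\frac{\theta_{j,j}}{\tr\theta}\,\frac{\theta_{j',j'}}{\tr\theta}\,\rho_{j,j'}^2=\frac{\tr\theta^2}{(\tr\theta)^2}\in[1/S,1].
\]
It is at least $1/r$ when the trends are combinations of $r$ common trends. For an integer $1\le r\le S$ and $\tau>0$, let $\mathcal E(\tau,r)=\{\tr\theta\ge\tau,\ \varrho\ge1/r\}$.

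\subsection{Confounding and the reach of existing approaches}

\begin{example}[Trend or noise?]\label{eg:conf}
Add to white noise a smooth stationary Gaussian process with correlation length $\ell$ and covariance matrix $B$. Given its path, the added process is a trend with $\theta\approx B$. Averaged over its path, it is admissible noise if $\|B\|_\infty\le cb$; see Lemma \ref{lem:H}. So the noise can imitate $S$ eigenvalues of size $b$, which explains the term $S^{1/k}b$ in $e_k$. Liu et al.\ (2021) use the same exchange between a random mean and a covariance.
\end{example}

\begin{example}[Tests for the mean]
Liu et al.\ (2021) find minimax rates for one change point in high dimensions. Their Section 4 allows Gaussian serial dependence, with matching bounds when the total dependence is $O\{(n/S)^{1/2}\}$. Wang and Shao (2020) handle dependence by trimming and self-normalization, and To and Chan (2024) test a univariate trend variance. These tests rest on quadratic forms in the data. The results do not describe how the limit of detection depends on the spectrum of $\theta$.
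\end{example}

\begin{example}[Spikes and cycles]
Onatski et al.\ (2013) and Ke (2016) study weak spikes in independent data with a spherical null covariance, so Example \ref{eg:conf} does not arise. Estimating traces of powers by cycles is due to Li et al.\ (2014) and Kong and Valiant (2017). The error bound of the latter has a factor $k^{3k}$. A sharp result for (\ref{eq:Delta}) needs $k$ as large as $\log S$, and hence a factor $C^k$.
\end{example}

\begin{example}[Moment matching]
Priors with matching moments go back at least to Lepski et al.\ (1999). They give lower bounds for testing approximate null hypotheses about vectors (Ingster, 2001; Kania et al., 2025). Spectra with matching moments are used by Fanizza et al.\ (2026) for quantum states, and by Yang (2026), along a path of spectra, for matrix sketching. We use this idea with a Poisson number of rank-one terms. The laws then form a convolution semigroup, as in Le Cam (1960), and the comparison reduces to a calculation for one term.
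\end{example}

\section{Method and Theory}
\subsection{Methods of lag-product and cycles}
Choose a block length $h\le\ell/60$. Unless stated otherwise, $h=\lfloor\ell/60\rfloor$. Cut the sample into $N$ consecutive \emph{windows} of length $4h\lceil L/(4h)\rceil$, and discard the incomplete last window. Cut each window into \emph{quadruples} of four consecutive blocks of length $h$.

Let $Y_{z,c}$ be the mean of the data in block $c\in\{1,2,3,4\}$ of quadruple $z$. Let $c^*$ be the position with $|c-c^*|=2$. For a set $\mathcal G$ of quadruples, define
\begin{equation}\label{eq:est}
\hat\theta(\mathcal G)=\frac1{4|\mathcal G|}\sum_{z\in\mathcal G}\sum_{c=1}^4(Y_{z,c}-\bar Y_c)(Y_{z,c^*}-\bar Y_{c^*})^\T,
\qquad \bar Y_c=\frac1{|\mathcal G|}\sum_{z\in\mathcal G}Y_{z,c},
\end{equation}
and $\hat\theta(\emptyset)=0$. Let $\mathcal G_0$ be the set of all quadruples. Then $\hat\theta(\mathcal G_0)$ averages products at lags near $2h$. It is a block version of the default estimator of To and Chan (2026).

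For a cycle length $k$, draw independent fair coins $\zeta_1,\ldots,\zeta_{N+1}\in\{0,1\}$. Keep window $a$ if $(\zeta_a,\zeta_{a+1})=(1,0)$, so that no two kept windows are adjacent. Assign each kept window independently and uniformly to one of $k$ groups. Let $\mathcal G_g$ be the quadruples of group $g$, and $\hat\theta_g=\hat\theta(\mathcal G_g)$. The \emph{cycle statistic} and its diagonal counterpart are
\begin{equation}\label{eq:T}
\hat T_k=\frac1{k!}\sum_{\pi}\tr\big(\hat\theta_{\pi(1)}\cdots\hat\theta_{\pi(k)}\big),
\qquad
\hat T_k^\circ=\sum_{j=1}^S\prod_{g=1}^k(\hat\theta_g)_{j,j},
\end{equation}
where $\pi$ runs over the permutations of $\{1,\ldots,k\}$. Put $\hat N_k=\max(\hat T_k,0)^{1/k}$ and $\hat N_k^\circ=\max(\hat T_k^\circ,0)^{1/k}$. We use
\[
k\le\bar k=4+\lceil\log R\rceil,\qquad\text{where}\quad R=\min\{S,(n/\ell)^{1/2}\}.
\]

In (\ref{eq:T}), the random groups make the factors nearly independent and give them nearly equal means. Averaging over $\pi$ recovers the precision lost by splitting the sample $k$ ways. By polarization,
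\[
\hat T_k=\frac1{2^kk!}\sum_{s\in\{\pm1\}^k}s_1\cdots s_k\tr\Big\{\Big(\sum_gs_g\hat\theta_g\Big)^k\Big\},
\]
so all the statistics can be computed in polynomial time.

\begin{proposition}\label{prop:main}
There is a sequence $\delta_n\to0$ and, for each $\alpha\in(0,1)$, a constant $C_\alpha$ with the following property. Let $e_k'=e_k+\delta_n\|\theta\|_\infty$. Uniformly over $\mathcal P$, with probability at least $1-\alpha-o(1)$, for all $k\le\bar k$,
\[
\frac{\|\theta\|_k}{C_\alpha}-e_k'\le\hat N_k\le C_\alpha(\|\theta\|_k+e_k'),\qquad
\frac{\|\theta^\circ\|_k}{C_\alpha}-e_k'\le\hat N_k^\circ\le C_\alpha(\|\theta^\circ\|_k+e_k').
\]
\end{proposition}

This leads to the tests
\[
\phi_\trend=\mathbf 1\Big(\max_{k\le\bar k}\frac{\hat N_k}{e_k}>C_*\Big),\qquad
\phi_\weak=\mathbf 1\Big(\max_{k\le\bar k}\frac{\hat N_k}{e_k+\hat N_k^\circ}>C_*\Big),
\]
where $C_*$ is a large constant that depends only on $\alpha,q,\kappa$ and $c_0$.

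\subsection{Theory of trend detection}

\begin{theorem}[Presence of trends]\label{thm:trend}
(i) The test $\phi_\trend$ has size at most $\alpha+o(1)$ under $H_0^\trend$. For any $a_n\to\infty$, its power tends to one uniformly over $\{\Delta(\theta)\ge a_n\}$. In particular, this holds over $\mathcal A(\lambda)$ if $\Delta(\lambda)\to\infty$.

(ii) If $\Delta(\lambda)\to0$ and $\lambda$ has $r\ll\epsilon n/\ell$ non-zero entries, then $\mathcal A(\lambda)$ is indistinguishable from $H_0^\trend$, even if the noise is known to be Gaussian.
\end{theorem}

Three comments are in order. First, $\Delta$ is homogeneous in $\lambda$. So the theorem locates the detection boundary along every ray of spectra. The restriction on $r$ is mild, because Assumption \ref{as:trend} already forces $\rank\theta\lesssim\epsilon n/\ell$; see Lemma \ref{lem:group}.

Second, a longer cycle gives less weight to the many small eigenvalues that noise can imitate, but it also pools less signal. The supremum in (\ref{eq:Delta}) balances these effects. By part (ii), no statistic can interpolate between two consecutive integers.

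Third, the optimal test needs only fourth moments, while the lower bound is Gaussian. Non-Gaussian noise therefore costs at most a constant factor.

\subsection{Theory of trend correlation}

\begin{theorem}[Presence of co-movement]\label{thm:weak}
Let $S\ll\epsilon n/\ell$ and $t=t_n>0$.

(i) The test $\phi_\weak$ has size at most $\alpha+o(1)$ under $H_0^\weak$. If $\Delta(\lambda,t)\to\infty$, its power tends to one uniformly over $\mathcal A(\lambda,t)$.

(ii) If $\Delta(\lambda,t)\to0$ and $\|\lambda\|_1\ll St$, then $\mathcal A(\lambda,t)$ is indistinguishable from $H_0^\weak$.
\end{theorem}

\begin{theorem}[Strength of co-movement]\label{thm:est}
(i) Let $\tau\gg r^{1/2}\sigma+Sb$. Choose $h\ll\ell$ such that $\tau\gg\{rS/(nh)\}^{1/2}+Sh^{-1-q}$, and put $\hat\varrho=\hat T_2/\hat T_1^2$. Then $\hat\varrho/\varrho\to1$ in probability, uniformly over $\mathcal E(\tau,r)$.

(ii) Let $\tau\ll r^{1/2}\sigma+Sb$, $r\to\infty$ and $S\ll\epsilon n/\ell$. Then every positive estimator $\tilde\varrho$ satisfies
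\[
\liminf_{n\to\infty}\ \sup_{\mathcal E(\tau,r)}\pr\{|\log(\tilde\varrho/\varrho)|>1/2\}\ge1/2 .
\]
\end{theorem}

First, $\phi_\weak$ uses neither $t$ nor $\lambda$, and the trend variances may be arbitrary under the null. The condition $\|\lambda\|_1\ll St$ is close to necessary, since $\mathcal A(\lambda,t)$ is empty when $\|\lambda\|_1>St$.

Second, $\phi_\weak$ is also valid for the narrower null that $\rho$ is exactly diagonal. When $t\le b$, the proof shows that it is optimal for that null too. When $t\gg b$, we claim optimality only for $H_0^\weak$.

Third, all three theorems concern rates. The critical values are conservative, and they use $\ell$ and the bounds in Assumption \ref{as:noise}. We do not obtain exact constants or limiting null distributions.

\section{Applications}
\subsection{Does trend correlation improve stationarity tests?}\label{sec:conj}
The next result gives the total trend variance needed for detection at each level of correlation.

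\begin{corollary}\label{cor:conj}
Let $r\le S$ and $r\ll\epsilon n/\ell$, and put
\[
\tau^*(r)=\inf_{k\in\{1,2,\ldots\}}r^{1-1/k}\Big\{\Big(\frac S{n\ell}\Big)^{1/2}+\frac{S^{1/k}}{\ell^{1+q}}\Big\}.
\]
If $\tau\gg\tau^*(r)$, the power of $\phi_\trend$ tends to one uniformly over $\mathcal E(\tau,r)$. If $\tau\ll\tau^*(r)$, then $\mathcal E(\tau,r)$ is indistinguishable from $H_0^\trend$.
\end{corollary}

In particular, $\tau^*(S)=\sigma+Sb$ and $\tau^*(1)=\sigma+b$. A test that ignores the trend covariances cannot pass below $Sb$, even when the trends are perfectly correlated.

\begin{proposition}\label{prop:diag}
Let $S\lesssim\ell^{2q}$ and $\tau\ll Sb$. For every test that depends on the data only through the diagonal of $\hat\theta(\mathcal G_0)$, the sum of the two maximal error probabilities for $H_0^\trend$ against $\mathcal E(\tau,1)$ is at least $1-o(1)$.
\end{proposition}

The two terms of $e_k$ are equal at the time scale
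\[
\ell_k=(nS^{2/k-1})^{1/(1+2q)} .
\]

\begin{example}[Slow trends: no gain]
If $\ell\gtrsim\ell_1$, then $\tau^*(r)\asymp\sigma$ for every $r$. The sum of the estimated trend variances, $\hat T_1$, is rate optimal, however strongly the trends are correlated. Likewise, for bounded $S$ the gain is at most a constant factor.
\end{example}

\begin{example}[Oscillating trends: unbounded gain]
If $\ell\ll\ell_1$ and $S\to\infty$, then $\tau^*(1)\ll Sb$. The case $\ell\asymp\ell_2=n^{1/(1+2q)}$ corresponds to the bandwidth recommended by To and Chan (2026). There, for $S\ll\epsilon n/\ell$, the limit is $\tau^*(r)\asymp\{rS/(n\ell)\}^{1/2}$, while the tests of Proposition \ref{prop:diag} need $S/(n\ell)^{1/2}$. Their conjecture thus holds with a gain of order $(S/r)^{1/2}$, and no test gains more.
\end{example}

\begin{example}[Every cycle length is needed]
If $\ell\asymp\ell_k$, then $\tau^*(r)\asymp r^{1-1/k}\sigma$. The term of index $k'$ in the infimum is larger by the order $r^{1/k-1/k'}$ if $k'>k$, and by $(S/r)^{1/k'-1/k}$ if $k'<k$. So, for $1\ll r\ll S$, only the term of index $k$ attains the limit.
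\end{example}

\subsection{Trends that are invisible one at a time}
\begin{example}
Suppose that $r\ll S\ll\epsilon n/\ell$, that $\varrho\ge1/r$, and that every series has trend variance $t$. By Theorem \ref{thm:trend} in dimension one, a single series reveals its trend only if $t\gtrsim(n\ell)^{-1/2}+b$. By Theorem \ref{thm:est}, $\varrho$ can be estimated once $t\gg(r/S)^{1/2}(n\ell)^{-1/2}+b$. For $\ell\gg\ell_2$, one can therefore measure the co-movement of trends that cannot be detected separately. By Theorem \ref{thm:weak} with $k=2$, co-movement is detected once $t\gg(r/S)^{1/2}\{(n\ell)^{-1/2}+b\}$. For $\ell\asymp\ell_2$, it can thus be detected well before it can be measured.
\end{example}

\appendix
\section{Proofs of Main Results}
The lemmas used here are stated and proved in Appendix \ref{sec:aux}. All $o(1)$ terms in the upper bounds are uniform over $\mathcal P$ and $k\le\bar k$.

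\subsection{Proof of Proposition \ref{prop:main}}\label{sec:pfmain}
We treat $\hat N_k$. The proof for $\hat N_k^\circ$ is the same with the diagonal version of Lemma \ref{lem:group} and the same $w$ below, since $\|\theta^\circ\|_p\le\|\theta\|_p$ for $p\ge1$. Fix $k\le\bar k$, and condition on a grouping for which Lemma \ref{lem:group} holds.

\step{1}{Independence}
There are at most $n/L$ kept windows, separated by at least $L$ observations. Apply the definition of $\beta(L)$ once per window. The probability of any event changes by at most $(n/L)\beta(L)\le\epsilon$ if the windows are made independent. The same argument applies within each group. Hence, at a cost of $2\epsilon$, we may take the groups to be independent, each with its original law. The total cost over $k\le\bar k$, including the excluded groupings, is at most $\bar k(2\epsilon+1/n)\to0$.

\step{2}{Variance}
Let $r_*=\max\{2\epsilon n/h,(n/\ell)^{1/2}\}$, which is at least $R$ and at least $\rank\theta$. Put $w=S^{1/2}+hr_*^{1/2}\|\theta\|_\infty$. Then $D^2=I_S+h\theta$ satisfies $\|D^2\|_2\le w$ and $\|D^2\|_\infty\le wR^{-1/2}$. Since $hr_*/n\to0$, we may enlarge $\delta_n$ so that $hr_*/n\le\delta_n^2$. By (\ref{eq:g3}) and Lemma \ref{lem:var}, for any $\Lambda\ge\max_g\|\Theta_g\|_k$,
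\begin{equation}\label{eq:varT}
\Var(\hat T_k)\le2^{-k}\sum_{j=1}^k\Big[C\Big\{\Big(\frac S{nh}\Big)^{1/2}+\delta_n\|\theta\|_\infty\Big\}\Big]^{2j}\Lambda^{2(k-j)} .
\end{equation}

\step{3}{Upper bound}
Now let $h=\lfloor\ell/60\rfloor$. By (\ref{eq:g1}) and (\ref{eq:g2}), we may take $\Lambda=C(\|\theta\|_k+e_k)$. H\"older's inequality for traces gives $|\E\hat T_k|\le\Lambda^k$. So $\E\hat T_k^2\le\{C(\|\theta\|_k+e_k')\}^{2k}$. By Markov's inequality, the upper bound fails with probability at most $(C/C_\alpha)^{2k}$.

\step{4}{Lower bound}
There is nothing to prove unless $\|\theta\|_k\ge C_\alpha e_k'$. In that case, for large $C_\alpha$ and $n$, (\ref{eq:g1}) gives $\|\Theta-\theta\|_k\le0.3\|\theta\|_k$. Hence $\|\Theta\|_k\ge0.7\|\theta\|_k$.

Let $P$ project onto the negative eigenspace of $\Theta$. Then $0\preceq-P\Theta P\preceq P(\theta-\Theta)P$, so $\|P\Theta P\|_k\le(3/7)\|\Theta\|_k$. Therefore
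\[
\tr\Theta^k\ge\|\Theta\|_k^k-2\|P\Theta P\|_k^k\ge\|\Theta\|_k^k/7 .
\]
By (\ref{eq:g2}), $\|\Theta_g-\Theta\|_k\le(2\delta_n/k)\|\Theta\|_k$. Expanding the product and using H\"older's inequality,
\begin{equation}\label{eq:meanT}
|\E\hat T_k-\tr\Theta^k|\le(\ee^{2\delta_n}-1)\|\Theta\|_k^k .
\end{equation}
With $\Lambda=(1+2\delta_n/k)\|\Theta\|_k$, (\ref{eq:varT}) gives $\Var(\hat T_k)\le C2^{-k}C_\alpha^{-2}\|\Theta\|_k^{2k}$. By Chebyshev's inequality,
\[
\hat T_k\ge\|\Theta\|_k^k/10\ge(\|\theta\|_k/15)^k
\]
except with probability $C2^{-k}C_\alpha^{-2}$. Sum the failure probabilities over $k$ and take $C_\alpha\ge15$ large. \qed

\subsection{Proofs of Theorems \ref{thm:trend}(i) and \ref{thm:weak}(i)}
\step{1}{Cycles of length at most $\bar k$ suffice}
For $k\ge\bar k$ we have $\|\theta\|_k\le\|\theta\|_{\bar k}$. If $S\le(n/\ell)^2$, then $R\ge S^{1/4}$ and $S^{1/\bar k}\le\ee^4$. So restricting (\ref{eq:Delta}) to $k\le\bar k$ loses at most a factor $\ee^4$. The case $S>(n/\ell)^2$ arises only in Theorem \ref{thm:trend}. There $S^{1/4}b\le\sigma$, so $e_{\bar k}\le2\sigma\le2e_k$ and the loss is at most a factor 2.

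\step{2}{Size}
Work on the event of Proposition \ref{prop:main}. Under $H_0^\trend$, $\hat N_k\le C_\alpha e_k$. Under $H_0^\weak$, $\theta\preceq c_0\theta^\circ$, so
\[
\|\theta\|_k\le c_0\|\theta^\circ\|_k\le c_0C_\alpha(\hat N_k^\circ+e_k+\delta_n\|\theta\|_k).
\]
For large $n$ this gives $\|\theta\|_k\le2c_0C_\alpha(\hat N_k^\circ+e_k)$, and hence $\hat N_k\le5c_0C_\alpha^2(\hat N_k^\circ+e_k)$. Take $C_*=5c_0C_\alpha^2$.

\step{3}{Power}
Apply Proposition \ref{prop:main} with an arbitrary $\alpha'$. By Step 1, some $k\le\bar k$ has $e_k\ll\|\theta\|_k$. Then $e_k'\ll\|\theta\|_k$ and $\hat N_k\ge\|\theta\|_k/(2C_{\alpha'})$. In Theorem \ref{thm:weak}, we can choose this $k$ so that also $\|\theta^\circ\|_k\le S^{1/k}t\ll\|\theta\|_k$, which gives $\hat N_k^\circ\ll\|\theta\|_k$. So the test rejects with probability at least $1-\alpha'-o(1)$. \qed

\subsection{Proofs of Theorems \ref{thm:trend}(ii) and \ref{thm:weak}(ii)}\label{sec:pflower}
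We use the spikes and the laws $\mathsf P_\nu$ defined in \S\ref{sec:spikes}. Put $t=0$ for Theorem \ref{thm:trend}. Let $\bar b=\max(b,t)$ and $\eta=2\Delta(\lambda,t)\to0$. Then
\begin{equation}\label{eq:small}
\|\lambda\|_k\le\eta(\sigma+S^{1/k}\bar b)\qquad(k=1,2,\ldots).
\end{equation}
Let $r$ be the number of non-zero entries of $\lambda$. Fix a large even integer $M$, and put
\[
\nu=M\sum_{j=1}^r\mathfrak d_{8\lambda_j},\qquad y=\eta^{1/2}\bar b .
\]
Let $\nu^{\le}$ and $\nu^{>}$ be the restrictions of $\nu$ to $(0,y]$ and $(y,\infty)$.

\step{1}{Matching moments}
We construct a signed measure $\omega$ on $(0,y]$ such that, for large $n$,
\begin{equation}\label{eq:match}
|\omega|\le S,\qquad
\Big|\int x^k\,\dd(\nu^>-\omega)\Big|\le M(16\eta\sigma)^k+(\eta^{1/2}\sigma)^k\quad(k\ge1).
\end{equation}
If $\bar b\ge\sigma$, letting $k\to\infty$ in (\ref{eq:small}) gives $8\lambda_1\le16\eta\bar b\le y$. So $\nu^>=0$, and we take $\omega=0$.

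Otherwise, let $d\ge0$ be the largest integer with $S\bar b^d\ge\sigma^d$. If $d=0$, take $\omega=0$. If $d\ge1$, let $p_0,\ldots,p_d$ be the Lagrange polynomials for the nodes $y_i=iy/d$, $i=0,\ldots,d$, and put
\[
\omega=\sum_{i=1}^d\Big(\int p_i\,\dd\nu^>\Big)\mathfrak d_{y_i}.
\]
Since $y_0=0$, the measures $\omega$ and $\nu^>$ have equal moments of orders $1,\ldots,d$. For $x>y$,
\[
\sum_{i=0}^d|p_i(x)|\le\sum_{i=0}^d\frac{(dx/y)^d}{i!\,(d-i)!}\le(2\ee x/y)^d .
\]
By (\ref{eq:small}), $\|\lambda\|_d\le2\eta S^{1/d}\bar b$. Hence
\[
|\omega|\le M(16\ee\|\lambda\|_d/y)^d\le MS(32\ee\,\eta^{1/2})^d\le S
\]
for large $n$, uniformly in $d\ge1$.

For $k>d$ we have $S\bar b^k<\sigma^k$. So $\|\lambda\|_k\le2\eta\sigma$ and $|\omega|y^k\le(\eta^{1/2}\sigma)^k$. This proves (\ref{eq:match}).

\step{2}{Two close laws}
Write $\omega=\omega_+-\omega_-$ for the Jordan decomposition, and set
\[
\nu_0=\nu^\le+\omega_+,\qquad \nu_1=\nu+\omega_- .
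\]
Then $\nu_1-\nu_0=\nu^>-\omega$ has total variation at most $(M+1)S$. By Lemma \ref{lem:poisson}, (\ref{eq:match}) and $\log S\ll n/\ell$, we get $|\mathsf P_{\nu_1}-\mathsf P_{\nu_0}|\to0$.

\step{3}{Sizes of the spikes}
Generate $\mathsf P_{\nu_1}$ from independent Poisson processes with intensities $\nu$ and $\omega_-$. Call the spikes of the first \emph{principal}. Call the spikes of the second, and all spikes under $\mathsf P_{\nu_0}$, \emph{minor}. Let $B_{\rm pri}$ and $B_{\rm min}$ be the sums of $x_i\xi_i\xi_i^\T$ over the two kinds. By Poisson tail bounds and Lemma \ref{lem:sign}, the following hold except with probability $C\ee^{-cM}$.
\begin{itemize}
\item There are at most $2Mr$ principal spikes. For each $j\le r$, at least $Mj/2$ of them have size at least $8\lambda_j$, and $\lambda_j(B_{\rm pri})\ge2\lambda_j$. The failure probability for index $j$ is at most $C\ee^{-cMj}$, which is summable.
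\item There are at most $3MS$ minor spikes, and $\|B_{\rm min}\|_\infty\le CMy\ll\bar b$.
\end{itemize}
Each diagonal entry of $B_{\rm pri}$ equals $\tr(B_{\rm pri})/S$, whose mean is $8M\|\lambda\|_1/S$. In Theorem \ref{thm:weak}, these entries are therefore $o_p(t)$.

\step{4}{The case $t\le b$}
Condition on the principal spikes, and on the sizes and sign vectors of the minor spikes. Read the principal spikes as the trend and everything else as noise. By Lemma \ref{lem:H}(b), the noise is Gaussian and satisfies Assumption \ref{as:noise}.

Under $\mathsf P_{\nu_0}$ the trend is zero, so both null hypotheses hold. Under $\mathsf P_{\nu_1}$, Lemma \ref{lem:H}(a) shows that, with probability tending to one, the trend satisfies Assumption \ref{as:trend} and $B_{\rm pri}/2\preceq\theta\preceq2B_{\rm pri}$. So the model lies in $\mathcal A(\lambda)$, and in $\mathcal A(\lambda,t)$ for Theorem \ref{thm:weak}. Moreover, $\rank\theta\le2Mr$.

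\step{5}{The case $t>b$}
Add to the data under both laws an independent term $(t/2)^{1/2}\HH_S$. This cannot increase their distance. Condition on everything except $W$, and read it all as the trend. At most $(5M+1)S\ll\epsilon n/\ell$ paths are involved, so Lemma \ref{lem:H}(a) applies.

Under the first law, $\|\theta-(t/2)I_S\|_\infty\ll t$. So $\|\rho\|_\infty\to1$ and $H_0^\weak$ holds. Under the second, $\theta$ lies between $1\pm o(1)$ times $(t/2)I_S+B_{\rm pri}+B_{\rm min}$. So the model lies in $\mathcal A(\lambda,t)$.

\step{6}{Conclusion}
Up to probability $C\ee^{-cM}+o(1)$, the two laws are mixtures over the null and the alternative. By Step 2, the error probabilities of any test sum to at least $1-C\ee^{-cM}-o(1)$. Let $n\to\infty$ and then $M\to\infty$. \qed

\subsection{Proof of Theorem \ref{thm:est}}
For part (i), we have $\|\theta\|_1\ge\tau$, $\|\theta\|_2\ge\tau r^{-1/2}$ and $r\le S$. Hence
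\[
\|\theta\|_k\gg\{S/(nh)\}^{1/2}+S^{1/k}h^{-1-q}\qquad(k=1,2).
\]
As $h\ll\ell$, (\ref{eq:g1}) gives $\|\Theta-\theta\|_k\ll\|\theta\|_k$. Steps 1 and 2 of \S\ref{sec:pfmain} hold for every $h\le\ell/60$, and (\ref{eq:meanT}) follows as before. So $\hat T_k/\tr\theta^k\to1$ in probability for $k=1,2$.

For part (ii), it suffices to find two mixtures over $\mathcal E(\tau,r)$, up to probability $o(1)$, whose distance tends to zero and whose values of $\varrho$ differ by a factor above 3. Passing to subsequences leaves two cases.

\emph{Case 1: $\tau\ll Sb$.} Fix a unit vector $\xi$, and let the data be
\[
W+(2\tau)^{1/2}H\xi^\T+(2\tau/S)^{1/2}\HH_S,
\]
with independent terms. Read the second term as a trend. By Lemma \ref{lem:H}, the third may be read either as noise or as a trend. The first reading gives $\varrho=1$. In the second, $\theta$ lies between $1\pm o(1)$ times $2\tau(\xi\xi^\T+I_S/S)$, so $\varrho\to1/4$. In both, $\tr\theta\ge\tau$ with probability tending to one.

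\emph{Case 2: $\tau\ll r^{1/2}\sigma$.} Let $x=4\tau/r$, $\nu_0=(r/2)\mathfrak d_x$ and $\nu_1=\{r/(2M)\}\mathfrak d_{Mx}$, with $M$ a large constant. The first moments agree. For $k\ge2$, the $k$th moments differ by at most $r(Mx)^k\le(4M\tau r^{-1/2})^k$. So $|\mathsf P_{\nu_1}-\mathsf P_{\nu_0}|\to0$ by Lemma \ref{lem:poisson}.

Read all spikes as the trend. Since $r\to\infty$, the following hold with probability tending to one. Under both laws, $\tr\theta\ge\tau$. Under $\mathsf P_{\nu_1}$, $\rank\theta\le r/M$, so $\varrho\ge M/r$. Under $\mathsf P_{\nu_0}$, $\rank\theta\le r\le S$, and $\|\theta\|_\infty\le Cx$ by Lemma \ref{lem:sign}. So $1/r\le\varrho\le\|\theta\|_\infty/\tr\theta\le4C/r$. Take $M=16C$. \qed

\subsection{Proof of Corollary \ref{cor:conj}}
Jensen's inequality with weights $\lambda_j(\theta)/\tr\theta$ gives $\|\theta\|_k\ge\varrho^{1-1/k}\tr\theta$. So $\Delta(\theta)\ge\tau/\tau^*(r)$ on $\mathcal E(\tau,r)$, and Theorem \ref{thm:trend}(i) applies.

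Now let $\tau\ll\tau^*(r)$, and pass to subsequences. If $r\to\infty$, put $r'=\lceil r\{\tau/\tau^*(r)\}^{1/2}\rceil\ll r$. Let $\lambda$ have $r'$ non-zero entries, each equal to $\tau/r'$. Since $\tau^*(r')\ge(r'/r)\tau^*(r)$, we have $\Delta(\lambda)=\tau/\tau^*(r')\to0$. The alternatives built in \S\ref{sec:pflower} have $\tr\theta\ge\tau$ and rank at most $2Mr'\le r$. So they lie in $\mathcal E(\tau,r)$.

If $r$ is bounded, then $\tau\ll\sigma+b$. Use one spike of size $2\tau$ as the trend. If $\tau\ll b$, it is also admissible noise. If $\tau\ll\sigma$, Lemma \ref{lem:poisson}(a) with $\omega=\mathfrak d_{2\tau}$ gives $|P_{2\tau}-P_0|\to0$. \qed

\subsection{Proof of Proposition \ref{prop:diag}}
Let $t=2\tau/S\ll b$. Compare $W+t^{1/2}\HH_S$, read as noise, with $W+t^{1/2}H(1,\ldots,1)$, whose second term is read as a trend. By Lemma \ref{lem:H}, the first is a null model, and the second lies in $\mathcal E(\tau,1)$ with probability tending to one.

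Take $H$ independent of $\HH_S$, and condition on both. The diagonal entries of $\hat\theta(\mathcal G_0)$ are then independent under each law. By the form of $\Pi$ in Step 3 of the proof of Lemma \ref{lem:group}, each entry is a fixed multiple of the difference of two independent non-central chi-squared variables with $m=2|\mathcal G_0|-2\gtrsim n/\ell$ degrees of freedom. For a series with path $H'$, the non-centralities are $2tH'^\T P_\pm H'$, where $P_\pm$ are fixed orthogonal projections. By (\ref{eq:H}), their variances are at most $8t^2\|\Sigma\|_2^2\le24t^2n\ell$.

Let $f_m$ be the central chi-squared density, and let $\varpi_i$ be the Poisson probabilities with mean $a/2$. The non-central density is $p_a=\sum_i\varpi_if_{m+2i}$, and
\[
\partial_ap_a(x)=\frac12\sum_i\varpi_if_{m+2i}(x)\Big(\frac x{m+2i}-1\Big).
\]
By the Cauchy--Schwarz inequality, $\int(\partial_ap_a)^2/p_a\le1/(2m)$. Hence
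\[
\int(p_a^{1/2}-p_{a'}^{1/2})^2\le(a-a')^2/(8m).
\]
Summing over the $2S$ variables, the expected squared Hellinger distance between the conditional laws is at most $CSt^2\ell^2\ll S\ell^{-2q}\lesssim1$. By convexity, the distance between the unconditional laws of the diagonal tends to zero. \qed

\section{Auxiliary Results}\label{sec:aux}
\subsection{The group estimators}
\begin{lemma}\label{lem:group}
There is a sequence $\delta_n\to0$ such that the following holds for large $n$, all models in $\mathcal P$, all $h\le\ell/60$ and all $k\le\bar k$. We have $\rank\theta\le2\epsilon n/h$. There are a symmetric matrix $\Theta$ and a set of groupings of probability at least $1-1/n$ such that, given any such grouping, $\Theta_g=\E\hat\theta_g$ satisfies
\begin{align}
\|\Theta-\theta\|_k&\le(16h/\ell+\delta_n)\|\theta\|_k+S^{1/k}h^{-1-q},\label{eq:g1}\\
\|\Theta_g-\Theta\|_k&\le(\delta_n/k)(\|\theta\|_k+S^{1/k}h^{-1-q}),\label{eq:g2}\\
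\Var\{\tr(\hat\theta_gQ)\}&\le\frac{Ck}{nh}\|DQD\|_2^2,\qquad D=(I_S+h\theta)^{1/2},\label{eq:g3}
\end{align}
for all $g$ and all matrices $Q$. The three bounds remain true when $\theta,\Theta,\Theta_g,\hat\theta_g$ are replaced by their diagonal parts.
\end{lemma}

\begin{proof}
Let $r=\rank\theta$. Write $\mu_i-\bar\mu_n=Af_i$, where $AA^\T=\theta$, $f_i\in\mathbb R^r$, $\sum_if_i=0$ and $n^{-1}\sum_if_i^{\otimes2}=I_r$. Then $(f_i)$ satisfies Assumption \ref{as:trend} with $I_r$ in place of $\theta$. If $r=0$, the terms in $f$ are absent.

Let $\bar f_{z,c}$ be the block means. Let $F_g$ be (\ref{eq:est}) computed from $f$ on $\mathcal G_g$, for $g=0,\ldots,k$. Put $n_g=4h|\mathcal G_g|$, so that $n-2L<n_0\le n$.

\step{1}{The full sample}
Write $F_0=F'-\frac14\sum_cm_cm_{c^*}^\T$. Here $F'=(h/n_0)\sum_{z,c}\bar f_{z,c}\bar f_{z,c^*}^\T$, and $m_c$ is the average of $\bar f_{z,c}$ over $z$. Expanding the squares shows that
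\[
\frac1{n_0}\sum_{i\le n_0}f_i^{\otimes2}-F'=\frac1{n_0h}\sum(f_{i'}-f_i)^{\otimes2},
\]
where the last sum is over $i<i'$ in blocks $c$ and $c^*$ of one quadruple. The lags lie in $(h,3h)$. By Assumption \ref{as:trend}(i), the right side has norm at most $(n/n_0)4h/\ell$. By Assumption \ref{as:trend}(ii), the first term on the left is $I_r+O(\epsilon)$. So $\|F'-I_r\|_\infty\le4h/\ell+O(\epsilon)$.

The Cauchy--Schwarz inequality and Assumption \ref{as:trend} give
\[
|m_c-m_{c'}|^2\le\frac n{n_0}\frac{12h}\ell,\qquad
\Big|\frac14\sum_cm_c\Big|=\frac1{n_0}\Big|\sum_{i>n_0}f_i\Big|=O(\epsilon).
\]
Hence $|m_c|^2\le12h/\ell+O(\epsilon)$, and $\|F_0-I_r\|_\infty\le16h/\ell+O(\epsilon)$.

Assumption \ref{as:trend}(ii) also gives $|\bar f_{z,c}|^2\le\epsilon n/h$. Thus $r/2\le\tr F'\le\epsilon n/h$, which is the rank bound.

\step{2}{The random groups}
Let $y_z=(1,\bar f_{z,1}^\T,\ldots,\bar f_{z,4}^\T)^\T$. For window $a$, let $\Gamma_a=(4h/n_0)\sum_{z\in a}y_z^{\otimes2}$, and let $\Gamma=\sum_a\Gamma_a$. The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks. So $\|\Gamma_a\|_\infty\le C\epsilon$, $\|\Gamma\|_\infty\le C$ and $\|\sum_a\Gamma_a^2\|_\infty\le C\epsilon$.

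Let $\hat\Gamma_g$ be $4k$ times the sum of $\Gamma_a$ over the windows of group $g$. Its mean is $\Gamma$. The membership indicators are independent over odd $a$, and also over even $a$. The matrix Hoeffding inequality (Tropp, 2012, Theorem 1.3) states that independent centred symmetric $p\times p$ matrices with $U_a^2\preceq K_a^2$ satisfy
\[
\pr\Big(\Big\|\sum_aU_a\Big\|_\infty\ge x\Big)\le2p\exp\Big(-\frac{x^2}{8\|\sum_aK_a^2\|_\infty}\Big).
\]
Apply it to each parity with $K_a=4k\Gamma_a$ and $p\le4n+1$. With probability at least $1-1/n$,
\[
\max_g\|\hat\Gamma_g-\Gamma\|_\infty\le Ck(\epsilon\log n)^{1/2}=o(1/k),
\]
by (\ref{eq:standing}) and $k\lesssim\log n$. Index the blocks of these matrices by $0,\ldots,4$, and put
\[
\Psi(\Gamma)=\frac14\sum_c\Big(\frac{\Gamma_{c,c^*}}{\Gamma_{0,0}}-\frac{\Gamma_{c,0}\Gamma_{0,c^*}}{\Gamma_{0,0}^2}\Big).
\]
Then $F_0=\Psi(\Gamma)$, $F_g=\Psi(\hat\Gamma_g)$ and $\Gamma_{0,0}=1$. On the above event, therefore,
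\begin{equation}\label{eq:good}
\|F_g-F_0\|_\infty=o(1/k),\qquad n_g\ge\frac n{8k},\qquad
\frac1{4|\mathcal G_g|}\sum_{z\in\mathcal G_g}\sum_c\bar f_{z,c}^{\otimes2}\preceq2I_r .
\end{equation}

\step{3}{The mean}
Let $J=4|\mathcal G_g|$, and let $Y$ be the $J\times S$ matrix of block means in group $g$. Then $\hat\theta_g=Y^\T\Pi Y/J$, where
\[
\Pi_{(z,c),(z',c')}=\{\mathbf 1(z=z')-4/J\}\mathbf 1(c'=c^*).
\]
The matrix $\Pi$ is symmetric and annihilates constants. Its non-zero eigenvalues are $\pm1$, each with multiplicity $J/2-2$.

Blocks in positions $c$ and $c^*$ are more than $h$ apart. So the block means of the noise satisfy
\[
\sum_{z'}\|\E(\bar Z_{z,c}\bar Z_{z',c^*}^\T)\|_\infty\le h^{-1}\sum_{|u|>h}\|\gamma_u\|_\infty\le h^{-1-q}.
\]
Hence $\Theta_g=AF_gA^\T+B+B_g$, where $B=\frac14\sum_c\E(\bar Z_{1,c}\bar Z_{1,c^*}^\T)$ has norm at most $h^{-1-q}$, and $\|B_g\|_\infty\le(4/J)h^{-1-q}=o(1/k)h^{-1-q}$.

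Put $\Theta=AF_0A^\T+B$. For any matrix $F$, we have $\|AFA^\T\|_k\le\|F\|_\infty\|\theta\|_k$ and $|(AFA^\T)_{j,j}|\le\|F\|_\infty\theta_{j,j}$. This proves (\ref{eq:g1}), (\ref{eq:g2}) and their diagonal versions.

\step{4}{The variance}
The variable $\tr(\hat\theta_gQ)$ is a constant plus a linear form and a quadratic form in the noise. The quadratic form has coefficient matrices $\Pi_{j,j'}Q/(Jh^2)$, which vanish within a block. By Assumption \ref{as:noise}(ii), its variance is at most $\kappa\|Q\|_2^2/(n_gh)$.

The linear form is $J^{-1}\tr\{\bar Z^\T\Pi\bar fA^\T(Q+Q^\T)\}$, where $\bar Z$ and $\bar f$ are the matrices of block means. By Assumption \ref{as:noise}(i), the covariance matrix of the entries of $\bar Z$ has norm at most $1/h$. By (\ref{eq:good}), the variance is at most $2\|\theta^{1/2}(Q+Q^\T)\|_2^2/n_g$. Therefore
\[
\Var\{\tr(\hat\theta_gQ)\}\le\frac{Ck}{nh}\big(\|Q\|_2^2+h\|\theta^{1/2}Q\|_2^2+h\|Q\theta^{1/2}\|_2^2\big).
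\]
The bracket is at most $\|DQD\|_2^2$, as is seen in an eigenbasis of $\theta$. For the diagonal version, note that $\tr(\hat\theta_g^\circ Q)=\tr(\hat\theta_gQ^\circ)$. The bracket at $Q^\circ$ is $\sum_j(1+2h\theta_{j,j})Q_{j,j}^2$. This is at most $\|DQD\|_2^2$ with $D=(I_S+h\theta^\circ)^{1/2}$.
\end{proof}

\subsection{The variance of a symmetrized cycle}
\begin{lemma}\label{lem:var}
Let $V_1,\ldots,V_k$ be independent random $S\times S$ matrices with means $\Theta_g$, where $\|\Theta_g\|_k\le\Lambda$. Suppose that $\Var\{\tr(V_gQ)\}\le kv^2\|DQD\|_2^2$ for all $Q$, where $D$ is symmetric, $\|D^2\|_2\le w$ and $\|D^2\|_\infty\le wR^{-1/2}$. If $R\ge1$ and $k\le5+\log R$, then $T=(k!)^{-1}\sum_\pi\tr(V_{\pi(1)}\cdots V_{\pi(k)})$ satisfies
\[
\Var(T)\le2^{-k}\sum_{j=1}^k(Cv^2w^2)^j\Lambda^{2(k-j)} .
\]
\end{lemma}

\begin{proof}
\step{1}{Gaussian comparison}
Write $T=\sum_UT_U$, over subsets $U\subseteq\{1,\ldots,k\}$. In $T_U$, the factor $V_g$ is replaced by $V_g-\Theta_g$ for $g\in U$, and by $\Theta_g$ otherwise. The terms with $U\ne\emptyset$ are centred and uncorrelated.

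Given the other factors, $T_U$ has the form $\tr\{(V_g-\Theta_g)Q\}$. So $\E T_U^2$ does not decrease if $V_g-\Theta_g$ is replaced by $k^{1/2}vDG_gD$, where $G_g$ is an independent matrix of standard normal entries. Make this replacement for each $g\in U$ in turn.

\step{2}{A pair of permutations}
Let $|U|=j$. A permutation $\pi$ arranges $U$ in a cycle $\varsigma$. Its trace is $(kv^2)^{j/2}$ times
\[
\tr(G_gE_g\,G_{\varsigma g}E_{\varsigma g}\cdots),
\]
where $E_g=DQ_gD$ and $Q_g$ is the product of the mean matrices placed between $g$ and $\varsigma g$. Let a second permutation give $\varsigma'$ and $E_g'$. The expected product of the two displayed traces is
\[
\sum_{i\in\{1,\ldots,S\}^U}\ \prod_{g\in U}(E_g^\T E_g')_{i_{\varsigma g},\,i_{\varsigma'g}} .
\]
This is a product of traces, one for each of the $\chi$ cycles of $\varsigma'\varsigma^{-1}$.

The trace for a cycle of length $a$ has $2a$ factors $D^2$ and some number $m$ of mean matrices or their transposes. Define $p\in[2,\infty]$ by $2a/p=(1-m/k)_+$. Then $\|D^2\|_p\le wR^{1/p-1/2}$. By H\"older's inequality, the trace is at most
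\[
\Lambda^mw^{2a}R^{-a+(1-m/k)_+}
\]
in absolute value. Over the cycles, the values of $a$ sum to $j$, and those of $m$ sum to $2(k-j)$. So the values of $(1-m/k)_+$ sum to at most $\chi-\iota$, where $\iota=\mathbf 1(j\le k/2)$. The expected product is therefore at most $\Lambda^{2(k-j)}w^{2j}R^{\chi-j-\iota}$.

\step{3}{Averaging}
For a uniform second permutation, $\varsigma'$ is uniform over the $(j-1)!$ cyclic orders. The sum of $R^{\text{number of cycles}}$ over all permutations of $U$ is $R(R+1)\cdots(R+j-1)$. Since $k/R\le5$, the average of $R^{\chi-j}$ is at most $6^j/(j-1)!\le12^j/j!$. There are at most $k^j/j!$ sets $U$ of size $j$, so
\[
\Var(T)\le\sum_{j=1}^k\Big(\frac{k^j}{j!}\Big)^2R^{-\iota}(12v^2w^2)^j\Lambda^{2(k-j)} .
\]
Now $(k^j/j!)^2\le64^j\ee^{k/4}\le64^j2^{-k}\ee^k$. If $j\le k/2$, then $\ee^kR^{-1}\le\ee^5$. If $j>k/2$, then $\ee^k\le\ee^{2j}$. The result follows.
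\end{proof}

\subsection{Random trends and Poisson spikes}\label{sec:spikes}
Arrange the data as an $n\times S$ matrix. Let $W$ have independent $\mathrm N(0,1/2)$ entries. Let $H=(H_1,\ldots,H_n)^\T$ be a Gaussian moving average with unit variance and weights proportional to $(2\ell-|u|)_+$. Its values are independent at lags of $4\ell$ or more. Let $\Sigma$ be its covariance matrix, and $\Sigma'$ that of its first differences. Summing the weights, their increments and their squares gives
\begin{equation}\label{eq:H}
\|\Sigma\|_\infty\le3\ell,\qquad \Var(H_{i+1}-H_i)\le\frac3{4\ell^2},\qquad \|\Sigma'\|_\infty\le\frac3\ell .
\end{equation}
Let $\HH_m$ be an $n\times m$ matrix of independent copies of $H$.

A \emph{spike of size $x$} is $x^{1/2}H\xi^\T$, with $\xi$ independent of $H$ and uniform on $\{\pm S^{-1/2}\}^S$. Let $P_x$ be the law of $W$ plus one such spike. For a finitely supported measure $\nu$ on $(0,\infty)$, let $\mathsf P_\nu$ be the law of $W$ plus independent spikes whose sizes form a Poisson process with intensity $\nu$.

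\begin{lemma}\label{lem:H}
(a) Let $m\ll\epsilon n/\ell$. With probability tending to one, for all $S\times m$ matrices $A$, the trend $\HH_mA^\T$ satisfies Assumption \ref{as:trend} and $\{1-o(1)\}AA^\T\preceq\theta\preceq\{1+o(1)\}AA^\T$.

(b) For any $m$, if $\|AA^\T\|_\infty\le cb$, then the noise $W+\HH_mA^\T$ satisfies Assumption \ref{as:noise}.
\end{lemma}

\begin{proof}
(a) It suffices to treat $A=I_m$. Let $K$ be a fixed matrix, let $G$ be standard Gaussian with $m$ columns, and put $m'=m+2\log n\ll\epsilon n/\ell$. Bernstein's inequality for weighted chi-squared sums, applied on a $1/4$-net of the unit sphere of $\mathbb R^m$, gives
\[
\big\|(KG)^\T KG-\|K\|_2^2I_m\big\|_\infty\le C\big(\|K\|_2\|K\|_\infty m'^{1/2}+\|K\|_\infty^2m'\big)
\]
with probability at least $1-2n^{-2}$. Write $\HH_m=\Sigma^{1/2}G$, and use this bound in three ways.
\begin{itemize}
\item For the centred rows, $n-3\ell\le\|K\|_2^2\le n$ and $\|K\|_\infty^2\le3\ell$. So $\|\theta-I_m\|_\infty=o(1)$.
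\item For the first differences, (\ref{eq:H}) gives $n^{-1}\sum_i(\mu_{i+1}-\mu_i)^{\otimes2}\preceq\{3/4+o(1)\}\ell^{-2}I_m\preceq\ell^{-2}\theta$. By the Cauchy--Schwarz inequality, the sum at lag $u\le\ell$ is then at most $(u/\ell)^2\theta\preceq(u/\ell)\theta$.
\item For the centred rows in an interval of length $L$, $\|K\|_2^2\le4L$. So their sum of squares has norm at most $C(L+\ell m')\ll\epsilon n$. There are at most $n$ such intervals.
\end{itemize}

(b) The sum in Assumption \ref{as:noise}(i) is at most $1/2+C\ell^{1+q}\|AA^\T\|_\infty\le1$. The process is Gaussian, and $\beta(L)=0$ because $L\ge4\ell$ for large $n$.
\end{proof}

\begin{lemma}\label{lem:poisson}
(a) For large $n$ and every finitely supported signed measure $\omega$ on $(0,\infty)$,
\[
\Big|\int(P_x-P_0)\,\dd\omega\Big|\le\Big\{2\sum_{k\ge1}\Big(\frac5\sigma\Big)^{2k}\Big(\int x^k\,\dd\omega\Big)^2\Big\}^{1/2}+2|\omega|\ee^{-cn/\ell}.
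\]
(b) $|\mathsf P_{\nu_1}-\mathsf P_{\nu_0}|\le|\int(P_x-P_0)\,\dd(\nu_1-\nu_0)|$.
\end{lemma}

\begin{proof}
(a) By (\ref{eq:H}) and Bernstein's inequality, $\pr(|H|^2>2n)\le\ee^{-cn/\ell}\le1/2$. Let $P_x'$ be defined like $P_x$, with $H$ conditioned on $|H|^2\le2n$. Then $|P_x-P_x'|\le2\ee^{-cn/\ell}$.

Let $\mathcal L_x=\dd P_x'/\dd P_0$. For independent copies $(H,\xi)$ and $(H',\xi')$ under this conditioning,
\[
\int\mathcal L_x\mathcal L_{x'}\,\dd P_0=\E\exp\{2(xx')^{1/2}(H^\T H')(\xi^\T\xi')\}=1+\sum_{k\ge1}a_k(xx')^k .
\]
The exponent is bounded and symmetric, so the expansion is valid and the odd terms vanish. We have $\E(\xi^\T\xi')^{2k}\le(2k-1)!!\,S^{-k}$. Removing the conditioning on $H'$ costs a factor 2, so $\E(H^\T H')^{2k}\le2(2k-1)!!\,(6n\ell)^k$. Since $\{(2k-1)!!\}^2\le(2k)!$,
\[
0\le a_k\le2(24n\ell/S)^k\le2(5/\sigma)^{2k}.
\]
By the Cauchy--Schwarz inequality,
\[
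\Big|\int(P_x'-P_0)\,\dd\omega\Big|^2\le\int\Big\{\int(\mathcal L_x-1)\,\dd\omega\Big\}^2\dd P_0=\sum_{k\ge1}a_k\Big(\int x^k\,\dd\omega\Big)^2 .
\]

(b) Let $K_x$ be the law of a spike of size $x$, so that $P_x=P_0*K_x$. In the commutative Banach algebra of finite signed measures under convolution,
\[
\mathsf P_\nu=P_0*\mathsf K_\nu,\qquad \mathsf K_\nu=\exp\Big\{\int(K_x-\mathfrak d_0)\,\dd\nu\Big\}.
\]
For $\nu_s=(1-s)\nu_0+s\nu_1$, this gives
\[
\frac{\dd}{\dd s}\mathsf P_{\nu_s}=\Big\{\int(P_x-P_0)\,\dd(\nu_1-\nu_0)\Big\}*\mathsf K_{\nu_s}.
\]
Each $\mathsf K_{\nu_s}$ is a probability measure, so convolution with it does not increase the norm. Integrate over $s\in[0,1]$.
\end{proof}

\begin{lemma}\label{lem:sign}
Let $\Xi_m=\sum_{i=1}^m\xi_i\xi_i^\T$, with the $\xi_i$ independent and uniform on $\{\pm S^{-1/2}\}^S$. There is an absolute constant $M_0$ such that each of the following has probability at least $1-2\ee^{-cm}$:
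(a) $\|\Xi_m\|_\infty\le Cm/S$, if $m\ge S$;
(b) $\lambda_j(\Xi_m)\ge1/4$, if $j\le S$ and $m\ge M_0j$.
\end{lemma}

\begin{proof}
By Vershynin (2012, Theorem 5.39), there is an absolute $C_1\ge1$ such that the singular values of a $p_1\times p_2$ matrix of independent signs, $p_1\ge p_2$, lie within $C_1p_2^{1/2}+x$ of $p_1^{1/2}$ with probability at least $1-2\ee^{-cx^2}$. Taking $x=m^{1/2}$ gives (a).

For (b), let $M_0=(4C_1)^4$. If $m\ge16C_1^2S$, apply the bound to the whole matrix with $x=m^{1/2}/4$. Otherwise $j\le S/(16C_1^2)$. Then apply it to the first $j$ vectors with $x=S^{1/2}/4$, and note that $S\ge cm$. In both cases the sign matrix has at least $j$ singular values of size $S^{1/2}/2$ or more.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Chamberlain, G. and Rothschild, M. (1983) Arbitrage, factor structure, and mean-variance analysis on large asset markets. \emph{Econometrica}, \textbf{51}, 1281--1304.
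\item Fanizza, M., O'Donnell, R. and Wadhwa, C. (2026) Spectrum estimation is almost as hard as tomography. arXiv:2607.29680.
\item Ingster, Yu. I. (2001) On testing a hypothesis which is close to a simple hypothesis. \emph{Theory Probab. Appl.}, \textbf{45}, 310--323.
\item Kania, L., Manole, T., Wasserman, L. and Balakrishnan, S. (2025) Testing imprecise hypotheses. arXiv:2510.20717.
\item Ke, Z. T. (2016) Detecting rare and weak spikes in large covariance matrices. arXiv:1609.00883.
\item Kong, W. and Valiant, G. (2017) Spectrum estimation from samples. \emph{Ann. Statist.}, \textbf{45}, 2218--2247.
\item Le Cam, L. (1960) An approximation theorem for the Poisson binomial distribution. \emph{Pacific J. Math.}, \textbf{10}, 1181--1197.
\item Lepski, O., Nemirovski, A. and Spokoiny, V. (1999) On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, \textbf{113}, 221--253.
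\item Li, Y., Nguyen, H. L. and Woodruff, D. P. (2014) On sketching matrix norms and the top singular vector. In \emph{Proc. 25th ACM--SIAM Symp. Discrete Algorithms}, 1562--1581.
\item Liu, H., Gao, C. and Samworth, R. J. (2021) Minimax rates in sparse, high-dimensional change point detection. \emph{Ann. Statist.}, \textbf{49}, 1081--1112.
\item Onatski, A., Moreira, M. J. and Hallin, M. (2013) Asymptotic power of sphericity tests for high-dimensional data. \emph{Ann. Statist.}, \textbf{41}, 1204--1231.
\item To, H. K. and Chan, K. W. (2024) Mean stationarity test in time series: a signal variance-based approach. \emph{Bernoulli}, \textbf{30}, 1231--1256.
\item To, H. K. and Chan, K. W. (2026) Trend correlation inference in time series via differencing. arXiv:2611.38987.
\item Tropp, J. A. (2012) User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, \textbf{12}, 389--434.
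\item Vershynin, R. (2012) Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing} (eds Y. C. Eldar and G. Kutyniok), 210--268. Cambridge University Press.
\item Wang, R. and Shao, X. (2020) Hypothesis testing for high-dimensional time series via self-normalization. \emph{Ann. Statist.}, \textbf{48}, 2728--2758.
\item Yang, L. F. (2026) Near-optimal bounds for sketching the Schatten norms. arXiv:2608.22247.
\end{list}}
\end{document}
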